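\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage{booktabs}
\usepackage{natbib}
\usepackage{hyperref}

\makeatletter
\renewcommand\paragraph{\@startsection{paragraph}{4}{\z@}%
  {1.5ex \@plus .5ex}{.7ex}{\normalfont\normalsize\bfseries}}
\makeatother

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\WG}{\widetilde{\mathcal{G}}}
\newcommand{\WO}{\widetilde{\Omega}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[Minimal ballot graphs for Borda distance]{Minimal ballot graphs for Borda distance:
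Scoring conventions and the cost of ties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper, we determine how many edges a graph on ballots needs in order to have Borda (Spearman footrule) distance as its path metric. Duchin and Tapp gave such a graph for partial ballots scored pessimistically. We treat arbitrary ties, and the whole line of conventions running from pessimistic through averaged to optimistic. For partial ballots on $m$ candidates, we find the unique minimal graph for each convention; its average degree is always $m^2/2+O(m)$, although its maximum degree is polynomial only for the two extreme conventions. With arbitrary ties there is a sharp dichotomy. The extreme conventions are realized by merges and swaps, with average degree $O(m^2)$. For each fixed intermediate convention, including the averaged one, the minimal graph on the $N$ possible ballots has $N^2(\log m)^{-m}e^{O(m)}=N^{2-o(1)}$ edges.
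\end{abstract}

\maketitle

\section{Introduction}

A distance between rankings can be given by a formula, or as the least cost of editing one ranking into the other. A description of the second kind is a {\em graph realization}: the ballots are the vertices, the permitted edits are weighted edges, and the distance is the length of a shortest path. It is useful to the extent that the list of edits is short.

\citet[Theorem 2.7]{DT} found such descriptions for two distances on {\em partial ballots}, in which a voter lists some of the $m$ candidates in order and leaves the others tied for last. Their head-to-head distance $d_H$ extends Kendall tau, and their Borda distance $d_B$ extends Spearman footrule. For $d_H$ they also handle {\em generalized ballots}, where ties may occur anywhere. Their theorem for $d_B$ has two restrictions: the ballots are partial, and ties are scored by the {\em pessimistic} convention, which gives tied candidates the points of the lowest position they share. They observe that their moves do not suffice for the {\em averaged} convention, and they state, without a bound, that the degree must then explode.

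Here we remove both restrictions and ask for the smallest graph in each case. We describe a convention by a number $\lambda\in[0,1]$, with $\lambda=0,\frac12,1$ giving pessimistic, averaged, and optimistic scoring. Each of the resulting distances has a unique minimal realization, contained in every other realization on the same vertices. Table~\ref{T:summary} gives its size.

\begin{table}[ht]\centering
\begin{tabular}{llcc}
\toprule
Ballots & Quantity & $\lambda\in\{0,1\}$ & fixed $0<\lambda<1$\\
\midrule
partial & average degree & $m^2/2+O(m)$ & $m^2/2+O(m)$\\
partial & maximum degree & $\le\binom m2+2$ & $\ge (m-1)!$\\
generalized & average degree & $\le m^2/8+2m$ & $\bigl(\Theta(m/\log m)\bigr)^m$\\
\bottomrule
\end{tabular}
\medskip
\caption{The minimal graph realizing Borda distance under convention $\lambda$.}\label{T:summary}
\end{table}

Duchin and Tapp measure sparsity by maximum degree. We also track average degree, that is, the total number of edges. This reveals that averaging is inexpensive on partial ballots and prohibitively expensive on generalized ballots.

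\subsection{Contributions}

Our results fall into three groups.
\begin{itemize}
\item {\bf Every convention on partial ballots.} A single graph of swaps and truncations realizes Borda distance for all $\lambda$ (Theorem~\ref{T:partial}), and we identify exactly which of its edges are needed (Theorem~\ref{T:minimal}). The case $\lambda=0$ recovers the Duchin--Tapp theorem for $d_B$. For $0<\lambda<1$ the maximum degree is factorial, but it drops to $O(m^2)$ if any fixed relative error is allowed (Theorem~\ref{T:approx}).
\item {\bf Arbitrary ties under the extreme conventions.} Pessimistic and optimistic Borda distance on generalized ballots are realized by merges of adjacent tiers together with one kind of swap. No edge can be omitted (Theorem~\ref{T:general}).
\item {\bf A sharp obstruction under the other conventions.} For fixed $0<\lambda<1$, any realization on the $N$ generalized ballots needs $N^{2-o(1)}$ edges. We determine the minimum up to a factor $e^{O(m)}$ (Theorem~\ref{T:dense}).
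\end{itemize}
All of our graphs have the ballots as their only vertices.

\subsection{Related work}

\paragraph{Ranking metrics and scoring conventions}
The footrule on complete rankings was compared with Kendall tau by \citet{DG}. Its extension to ties by averaged positions appears in \citet{CS} and \citet{FKMSV}. Pessimistic and optimistic scoring of truncated ballots are considered by \citet{BFLR}, and \citet{TE} study the variants of Borda scoring axiomatically. Up to reversing the scale, the score vectors of our two extreme conventions are known in combinatorics as Fubini rankings \citep{EHKM}.

\paragraph{Graphs of rankings}
On complete rankings, \citet{PT} proved that half the footrule is the least cost of sorting by transpositions, each charged its difference in position; see \citet{FSPM} for related costs. The Petersen--Tenner algorithm works from both ends of the path, and our proof of Theorem~\ref{T:partial} borrows this idea. The closest work is \citet{DT}. Beyond the results recalled above, they remark that their shortcut constructions carry over to generalized ballots, but they give no realization theorem for Borda distance there. Their graph of merges, which realizes $d_H$ and goes back to \citet{Kemeny} for three candidates, is a subgraph of the one we construct.

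\paragraph{Realizing finite metrics}
The existence of a unique minimal realization on a given vertex set is classical; see \citet{HY}. Graphs that preserve distances up to a given factor are called spanners \citep{PS}, and routing through representatives of clusters, as we do in Theorem~\ref{T:approx}, is a standard way to build them.

\section{Ballot graphs and Borda embeddings}

Throughout, there are $m\ge4$ candidates. A generalized ballot is an ordered partition of the candidates into nonempty {\em tiers}, written from best to worst, and $\WO_m$ is the set of these. Choosing a complete ranking and then cutting it into tiers shows that
\begin{equation}\label{E:size}
m!\le|\WO_m|\le 2^m m!.
\end{equation}
A partial ballot of {\em length} $k$, where $1\le k\le m-1$, has $k$ {\em listed} candidates in singleton tiers, followed by one tier of $m-k$ {\em unlisted} candidates. These form the subset $\Omega_m$. In particular, we regard a complete ballot as having length $m-1$, with its last candidate unlisted.

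\subsection{Coordinate embeddings}

\begin{definition}[\textbf{Borda distance with convention $\lambda$}]
Fix $\lambda\in[0,1]$. Suppose that on the ballot $\alpha$, candidate $c$ lies in a tier of size $n$, with $\ell$ candidates below that tier and $j$ above it. The {\em score} of $c$, or of its tier, is
\begin{equation}\label{E:score}
\alpha_c=\ell+\lambda(n-1)=m-1-j-(1-\lambda)(n-1).
\end{equation}
The Borda distance is $d_\lambda(\alpha,\beta)=\frac12\sum_c|\alpha_c-\beta_c|$.
\end{definition}

Higher tiers have strictly higher scores, so the scores embed $\WO_m$ in $\R^m$ and $d_\lambda$ is a metric. The distance $d_B$ of \citet{DT} is $d_0$. A partial ballot with $u$ unlisted candidates gives the scores $m-1,\dots,u$ to the listed candidates and $\lambda(u-1)$ to each of the rest. For instance, $(B,D)\in\Omega_5$ has score vector $(2\lambda,4,2\lambda,3,2\lambda)$.

\subsection{Ballot graphs}

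A {\em swap} exchanges two candidates in different tiers. It exchanges their scores and changes no others, so the distance traveled is the difference of the two scores.

\begin{definition}[\textbf{Swap--truncation graph}]
The graph $\HH_m$ has vertex set $\Omega_m$ and the following edges.
\begin{itemize}
\item Swaps, including those of a listed candidate with an unlisted one.
\item Truncations: $\sigma$ is joined to $\tau$ if the list of $\sigma$ is a proper prefix of the list of $\tau$. We then call $\tau$ an {\em extension} of $\sigma$. The truncation is {\em one-step} if the ballot lengths differ by one.
\end{itemize}
The length of an edge is the $d_\lambda$-distance between its ends.
\end{definition}

If a one-step truncation results in $u$ unlisted candidates, then one score falls by $(1-\lambda)(u-1)$ and $u-1$ scores rise by $\lambda$. So the edge has length $(u-1)/2$ under every convention. The shortcut ballot graph $\G_m^+$ of \citet{DT} is the subgraph formed by one-step truncations, swaps of listed candidates, and all swaps on complete ballots.

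\begin{example}
Take $m=5$ and $\lambda=\frac12$. The edge from the bullet vote $A$ to $ABCDE$ has length $2$. The route through $AB$ and $ABC$ has length $\frac32+1+\frac12=3$.
\end{example}

\subsection{Generalized ballot graphs}

\begin{definition}[\textbf{Generalized shortcut graph}]
Take $\lambda=0$. The graph $\WG_m^+$ has vertex set $\WO_m$ and the following edges.
\begin{itemize}
\item Merges of two adjacent tiers, of length $rs/2$ if the tiers have sizes $r$ and $s$. The reverse move is a {\em split}.
\item Swaps of a candidate who is alone in a tier with a member of a higher tier of size at least two, of length equal to the difference in their scores.
\end{itemize}
\end{definition}

Under the pessimistic convention, a merge lowers the upper tier to the score of the lower tier and affects nobody else. Thus every edge length is the $d_0$-distance between the ends. The merges alone, with these same lengths, form the graph $\WG_m$ with which \citet{DT} realize $d_H$.

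\begin{example}
The swap of $A$ and $D$ in $(A,B,C,D)$ has length $3$. It is not an edge of $\WG_4^+$, but it is recovered by the path
$$(A,B,C,D)\xrightarrow{1/2}(\{A,B\},C,D)\xrightarrow{\ 2\ }(\{B,D\},C,A)\xrightarrow{1/2}(D,B,C,A).$$
\end{example}

\subsection{Relating the ballot graphs to Borda embeddings}

\begin{theorem}[One graph for all conventions]\label{T:partial}
For every $\lambda\in[0,1]$, the path metric of $\HH_m$ is $d_\lambda$. Any two partial ballots are joined by a geodesic consisting of swaps and at most one truncation, and by swaps alone if they have the same length.
\end{theorem}

We first set up some language that will be used in all of the proofs. A point $\gamma$ of a metric space lies {\em between} $\alpha$ and $\beta$ if $d(\alpha,\gamma)+d(\gamma,\beta)=d(\alpha,\beta)$. For $d_\lambda$, this says that each $\gamma_c$ lies in the closed interval with ends $\alpha_c$ and $\beta_c$. In particular, for two candidates $a,b$:
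\begin{align}
&\text{if } \beta_a\le\alpha_b<\alpha_a\le\beta_b,\text{ then swapping $a,b$ in $\alpha$ gives a ballot between $\alpha$ and $\beta$;}\label{E:swap1}\\
&\text{if } \alpha_b\le\beta_a<\beta_b\le\alpha_a,\text{ then swapping $a,b$ in $\beta$ gives a ballot between $\alpha$ and $\beta$.}\label{E:swap2}
\end{align}

\begin{proof}[Proof of Theorem~\ref{T:partial}]
By the triangle inequality, no path from $\sigma$ to $\tau$ is shorter than $d_\lambda(\sigma,\tau)$. If one list is a prefix of the other, then the ballots are equal or adjacent. Otherwise, consider the first position where the lists differ, occupied by $a$ in $\sigma$ and by $b$ in $\tau$. Then $\sigma_a=\tau_b$, and both $\sigma_b$ and $\tau_a$ are less than this value. So \eqref{E:swap1} applies if $\tau_a\le\sigma_b$, and \eqref{E:swap2} applies if not. Either way, a swap replaces one of the two ballots by a ballot between them. It preserves ballot length and lengthens the common prefix. Repeating until one list is a prefix of the other gives the geodesic.
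\end{proof}

Next we ask which edges can be discarded. Call a pair of distinct points of a metric space {\em forced} if no third point lies between them. The following fact is classical.

\begin{lemma}\label{L:forced}
Let $(X,d)$ be a finite metric space. Every graph on $X$ with path metric $d$ has all forced pairs as edges. The forced pairs alone, with lengths given by $d$, have path metric $d$.
\end{lemma}

\begin{proof}
An interior vertex of a shortest path lies between its ends, which gives the first claim. For the second, a pair that is not forced can be subdivided into two pairs at strictly smaller distance, and we induct on the finitely many distances.
\end{proof}

We call the graph of forced pairs the {\em minimal realization}. To describe it, divide the swaps of $\HH_m$ into three types. A swap is {\em inner} if both candidates are listed, and {\em outer} if one is unlisted and the ballot is incomplete. A {\em last-place swap} exchanges the last candidate of a complete ballot with another.

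\begin{theorem}[Minimal graphs on partial ballots]\label{T:minimal}
The minimal realization of $(\Omega_m,d_\lambda)$ consists of the one-step truncations, the inner swaps, and the further edges of $\HH_m$ shown here.
\begin{center}
\begin{tabular}{lccc}
\toprule
 & longer truncations & outer swaps & last-place swaps\\
\midrule
$\lambda=0$ & none & none & those of length $\ge2$\\
$0<\lambda<1$, $\lambda\ne\frac12$ & all & all & those of length $\ge2$\\
$\lambda=\frac12$ & all & all & those of length $\ge3$\\
$\lambda=1$ & none & all & none\\
\bottomrule
\end{tabular}
\end{center}
\end{theorem}

\begin{proof}
By Theorem~\ref{T:partial}, only edges $\{\sigma,\tau\}$ of $\HH_m$ can be forced. Let $\rho\in\Omega_m$ lie between $\sigma$ and $\tau$, and let $u,v,w$ be the numbers of unlisted candidates in $\sigma,\tau,\rho$.

First suppose that $\tau$ extends $\sigma$, so $v<u$. The candidates listed in $\sigma$ keep their scores in $\rho$, and all others score at most $u-1$. Hence $\rho=\sigma$ or $\rho$ extends $\sigma$. Also $w\ge v$: for $\lambda>0$ this follows by comparing minimum scores, and for $\lambda=0$ it holds because the candidates unlisted in $\tau$ keep score zero. If $w=v$, then $\rho$ and $\tau$ differ by a permutation of candidates tied in $\sigma$. They are then equally far from $\sigma$, so $\rho=\tau$. A third ballot must therefore have $v<w<u$, and so one-step truncations are forced.

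Suppose $v<w<u$ and $0<\lambda<1$. Each of the $w$ candidates $c$ unlisted in $\rho$ has $\rho_c=\lambda(w-1)<\sigma_c$, and so $\tau_c\le\rho_c<w-1$. But only $w-1$ candidates score below $w-1$ in $\tau$. Thus all truncations are forced. When $\lambda\in\{0,1\}$, every score changes monotonically under successive one-step truncations, so longer truncations are not forced.

Now suppose that $\sigma,\tau$ differ by a swap of $a$ and $b$, with $\sigma_a>\sigma_b$. All other candidates keep their scores in $\rho$. If $w=u$, then $\rho$ has the same multiset of scores as $\sigma$, so $\rho\in\{\sigma,\tau\}$. For an inner swap, the bottom tier is unchanged, so $w=u$. For an outer swap, the minimum score is unchanged, which gives $w=u$ if $\lambda>0$. If $\lambda=0$, appending $b$ to the list of $\sigma$ gives a third ballot between the ends of an outer swap.

Finally, consider a last-place swap of length $j$, so $u=1$, $\sigma_b=0$ and $\sigma_a=j$. If $j=1$ or $\lambda=1$, the one-step truncation of $\sigma$ lies between $\sigma$ and $\tau$. So assume $j\ge2$ and $\lambda<1$, and suppose $w\ge2$. Some candidate $c\ne a,b$ has $\rho_c=1$ and must be unlisted in $\rho$. Hence $\lambda(w-1)=1$, and $w\ge3$. The candidates other than $a,b$ have distinct scores, so the unlisted ones are exactly $a,b,c$. Thus $\lambda=\frac12$, and nobody scores $2$ in $\rho$, which means $j=2$. Conversely, if $\lambda=\frac12$ and $j=2$, tying the last three candidates gives a ballot between $\sigma$ and $\tau$.
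\end{proof}

For $\lambda=0$, the minimal realization is $\G_m^+$ with the swaps of the last two places of complete ballots deleted. So the Duchin--Tapp graph is optimal apart from those edges.

\begin{corollary}\label{C:degree}
For every $\lambda$, the minimal realization of $(\Omega_m,d_\lambda)$ has average degree between $\binom m2-3m$ and $\binom m2+2m$. Its maximum degree is at most $\binom m2+2$ if $\lambda\in\{0,1\}$, and at least $(m-1)!$ otherwise.
\end{corollary}

\begin{proof}
Each ballot has at most $\binom m2$ swaps and fewer than $m$ proper prefixes, which bounds the average from above. There are $m!/u!$ ballots with $u$ unlisted candidates, so the mean of $u$ is less than $3$. Such a ballot has $\binom{m-u}2\ge\binom m2-mu$ inner swaps, which gives the lower bound. Swaps and one-step truncations give it degree at most $\binom m2-\binom u2+u+1\le\binom m2+2$. For $0<\lambda<1$, a bullet vote is adjacent to all of its $(m-1)!$ completions.
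\end{proof}

This confirms and quantifies the growth of degree asserted in \citet[Remark 2.8]{DT}. It also shows that the growth leaves the number of edges asymptotically unchanged, and that the optimistic convention avoids it altogether.

\subsection{Relating the generalized ballot graph to Borda embeddings}

For an ordered pair of ballots $\alpha,\beta$, call a candidate $c$ {\em rising}, {\em falling}, or {\em stationary} according to whether $\beta_c$ is greater than, less than, or equal to $\alpha_c$. From here through Section~\ref{S:count}, forced pairs are taken in $\WO_m$.

\begin{theorem}[Arbitrary ties, extreme conventions]\label{T:general}
The path metric of $\WG_m^+$ is the pessimistic Borda distance $d_0$. This graph is the minimal realization of $(\WO_m,d_0)$, and its average degree is at most $m^2/8+2m$. Reversing every ballot turns it into the minimal realization of $(\WO_m,d_1)$.
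\end{theorem}

\begin{proof}
Take $\lambda=0$, so that the tier directly above a tier of score $\ell$ and size $n$ has score $\ell+n$. We first show that for any $\alpha\ne\beta$, some merge, split, or swap applied to one of them gives a ballot between them.

Let $p$ be the least value of $\max(\alpha_c,\beta_c)$ over non-stationary candidates. After exchanging $\alpha$ and $\beta$ if necessary, it is attained by a falling candidate, whose tier $X$ in $\alpha$ has score $p$. No candidate below $X$ in $\alpha$ is falling, and every rising candidate $b$ has $\beta_b\ge p$. There are two easy cases.
\begin{itemize}
\item[(i)] Some rising $b$ below $X$ is not alone in its tier of $\alpha$. Split $b$ off just above the rest of that tier. This raises its score to at most $p-1$ and changes no other score.
\item[(ii)] Some falling $a\in X$ and rising $b$ satisfy $\beta_a\le\alpha_b<p$. Swap them in $\alpha$, by \eqref{E:swap1}.
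\end{itemize}

Suppose neither case occurs, and let $a$ be any falling member of $X$. There is a unique tier $W$ of $\alpha$ whose score $\ell$ satisfies $\ell\le\beta_a<\ell+|W|$, and it lies below $X$. A rising member of $W$ would be alone in $W$, since (i) fails, and then $\beta_a=\ell$ would put us in case (ii). So all of $W$ is stationary. The tier of $\beta$ with score $\ell$ therefore contains $W$, and the next score in $\beta$ is at least $\ell+|W|$. It follows that $\beta_a=\ell$. That tier of $\beta$ thus contains $a$ as well, so no score in $\beta$ equals $\ell+|W|$. Consequently the tier of $\alpha$ directly above $W$ has no stationary member. If it were below $X$, its members would be rising and we would be in case (ii). So it is $X$.

We have shown that $X=F\sqcup R$, where $F\ne\emptyset$ is falling and $R$ is rising. Moreover, the tier $W$ directly below $X$ is stationary, and all of $F$ has the score $\ell$ of $W$ in $\beta$. If $R=\emptyset$, merge $X$ with $W$, which lowers $F$ exactly to $\ell$. Otherwise, $\beta$ ranks $R$ above $W\cup F$, so its scores on $R$ are at least $\ell+|W|+|F|=p+|F|$. Split $X$ with $R$ above $F$, which raises $R$ to $p+|F|$ and changes nothing else. In both cases the new ballot lies between $\alpha$ and $\beta$.

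Hence every forced pair differs by a merge or a swap. By Lemma~\ref{L:forced}, it remains to check that the forced ones are exactly the edges of $\WG_m^+$. Let $\gamma$ lie between $\alpha$ and $\beta$.

Suppose $\beta$ comes from $\alpha$ by merging a tier $Q$ into the tier $P$ below it, of score $\ell$. Only the scores on $Q$ can change, and they stay in $[\ell,\ell+|P|]$. If $i$ members of $Q$ have score $\ell$ in $\gamma$, any other member has score at least $\ell+|P|+i$. So either $i=|Q|$ and $\gamma=\beta$, or $i=0$ and $\gamma=\alpha$. Thus merges are forced.

Suppose $\beta$ comes from $\alpha$ by swapping $a$ and $b$, where $\alpha_a>\alpha_b$. If $b$ is not alone in its tier, splitting it off just above the rest gives a third ballot between $\alpha$ and $\beta$. If $a$ is alone in its tier, so does merging it into the tier below. In the remaining case, $b$ is alone and $a$ is tied with a stationary candidate. Exactly $\alpha_a$ candidates are below that candidate in $\gamma$, and $\alpha_a-1$ of them are stationary. So exactly one of $a,b$ has score $\alpha_a$ in $\gamma$; by symmetry, say it is $a$. Exactly $\alpha_b$ candidates score less than $\alpha_b$ in $\gamma$, so some candidate scores $\alpha_b$, and this can only be $b$. Thus $\gamma=\alpha$, and the pair is forced.

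For the degree, each ballot admits fewer than $m$ merges, so these edges contribute less than $2m$ to the average. If $\alpha$ has $s$ singleton tiers, then the numbers of swap edges at $\alpha$ and at its reversal add up to $s(m-s)\le m^2/4$. Finally, by \eqref{E:score}, reversing a ballot and replacing $\lambda$ by $1-\lambda$ sends each score $x$ to $m-1-x$. So reversal is an isometry from $d_0$ to $d_1$.
\end{proof}

The ballot with a single tier has $2^m-2$ forced splits, so no realization of $(\WO_m,d_0)$ has polynomial maximum degree.

\begin{remark}\label{R:weights}
Applying a strictly increasing function to each coordinate does not change betweenness in $L^1$. After reweighting the edges, $\WG_m^+$ is therefore also the minimal realization for pessimistic scoring by any strictly decreasing vector of positional points, with any positive weights on the candidates.
\end{remark}

\section{Intermediate conventions; counting and approximation}

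\subsection{Counting the forced pairs}\label{S:count}

Once $0<\lambda<1$, a split moves its two parts in opposite directions. This can lock several changes together so that none can be made alone.

\begin{example}
Take $\lambda=\frac12$, $\alpha=(\{B,C,D,E\},A)$, and $\beta=(A,B,\{C,D,E\})$. A ballot between them scores $B$ in $[\frac52,3]$ and each of $C,D,E$ in $[1,\frac52]$. If it ranks $B$ above $C,D,E$, it must be $\beta$. Otherwise the tier of $B$ has score $\frac52$, so it occupies either the top four positions or the second and third. The first option gives $\alpha$. The second puts $A$ on top and gives one of $C,D,E$ a score below $1$. So this pair is forced.
\end{example}

This phenomenon is common enough to rule out any short list of moves.

\begin{theorem}[Arbitrary ties, intermediate conventions]\label{T:dense}
Fix $0<\lambda<1$, and let $F_m$ be the least number of edges in a graph on $\WO_m$ with path metric $d_\lambda$. There are constants $c=c(\lambda)>0$ and $C$ such that, for all large $m$,
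$$m!\left(\frac{cm}{\log m}\right)^m\le F_m\le m!\left(\frac{Cm}{\log m}\right)^m.$$
In terms of $N=|\WO_m|$, we have $F_m=N^2(\log m)^{-m}e^{O(m)}=N^{2-o(1)}$.
\end{theorem}

By Lemma~\ref{L:forced}, $F_m$ is the number of forced pairs. For the lower bound, we use a small fraction of the candidates to build a lock like the one in the example. Opening the lock shifts all the other candidates upward, and the shift leaves room to reorder them.

Choose positive integers $t,r,g,n$ with $t+r+g+n+1=m$ and
\begin{equation}\label{E:params}
\max(\lambda,1-\lambda)\,r<t<r,\qquad g\ge\frac{r}{\lambda(1-\lambda)}.
\end{equation}
Partition the candidates into sets $T,D,E,M$ of sizes $t,r,g,n$ and one further candidate $z$. Given two orderings $M_\alpha,M_\beta$ of $M$ into singleton tiers, put
$$\alpha=(D\cup E\cup\{z\},\ M_\alpha,\ T),\qquad \beta=(T,\ z,\ E,\ M_\beta,\ D).$$

\begin{lemma}\label{L:lock}
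If no member of $M$ is falling, then $\{\alpha,\beta\}$ is forced.
\end{lemma}

\begin{proof}
Write $p=t+n+\lambda(r+g)$ and $q=r+n+\lambda(g-1)$. The scores are as follows.
\begin{center}
\begin{tabular}{cccccc}
\toprule
 & $T$ & $M$ & $D$ & $E$ & $z$\\
\midrule
$\alpha$ & $\lambda(t-1)$ & $t,\dots,t+n-1$ & $p$ & $p$ & $p$\\
$\beta$ & $m-1-(1-\lambda)(t-1)$ & $r,\dots,r+n-1$ & $\lambda(r-1)$ & $q$ & $r+n+g$\\
\bottomrule
\end{tabular}
\end{center}
From \eqref{E:params} we get $p-q=t-(1-\lambda)r+\lambda>0$, as well as $(1-\lambda)g\ge r$ and $q\ge n+\lambda g\ge n+r/(1-\lambda)$. Hence
\begin{equation}\label{E:order}
r+n-1<q<p<r+n+g,\qquad n+\frac{t}{1-\lambda}<q.
\end{equation}

Let $\gamma$ lie between $\alpha$ and $\beta$. We make two observations.
\begin{itemize}
\item[(a)] The top and bottom tiers of $\gamma$ each have at least $t$ members. This follows from \eqref{E:score}, since all scores of $\gamma$ lie between the two scores of $T$.
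\item[(b)] If the bottom tier of $\gamma$ has at most $r$ members outside $M$, then it has none in $M$. Indeed, with $i\ge1$ members of $M$ its score would be at most $\lambda(r+i-1)<t+i-1$. But one of those $i$ candidates has $\gamma_c\ge\alpha_c\ge t+i-1$.
\end{itemize}

{\em Case 1: $\gamma$ ranks $z$ strictly above all of $D\cup E\cup M$.}
Then $\gamma_z\ge r+n+g$, so equality holds. As $\lambda>0$, the candidate $z$ is alone in its tier and all of $T$ is above it. By (a), $T$ is the top tier. The bottom tier lies in $D\cup E\cup M$, so its score is at most $\lambda(r+n+g-1)<q$, and it misses $E$. By (b) it lies in $D$. Its score is then at least $\lambda(r-1)$, so it equals $D$.

The member of $M$ with $\beta_c=r$ has $\gamma_c\le r$, so it is alone in the tier directly above $D$. The same reasoning applies in turn to the members with $\beta_c=r+1,r+2,\dots$, so $\gamma$ agrees with $\beta$ on $M$. The next tier lies in $E$ and has score at least $q$, so it is all of $E$. Thus $\gamma=\beta$.

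{\em Case 2: some member of $D\cup E\cup M$ is ranked at least as high as $z$.}
These candidates score at most $p$ and $z$ scores at least $p$, so the tier $Z$ of $z$ has score $p$. Only members of $T$ can be above $Z$; say there are $j\le t$ of them. Since $p=m-1-(1-\lambda)(r+g)$, formula \eqref{E:score} gives
$$|Z|=r+g+1-\frac{j}{1-\lambda}.$$
The number of candidates below $Z$ is therefore $t+n+\lambda j/(1-\lambda)\le n+t/(1-\lambda)$. By \eqref{E:order} they all score less than $q$, so $E\subset Z$. Hence $|Z|\ge g+1$, which gives $j\le(1-\lambda)r<t$. By (a), $j=0$.

So $Z$ is the top tier and has $r+g+1$ members. It misses $M$, by \eqref{E:order}. Below it are $M$ and exactly $t$ members of $T\cup D$. By (a) and (b), these $t$ candidates form the bottom tier. Its score $\lambda(t-1)$ is too low for a member of $D$, so it is $T$, and $Z=D\cup E\cup\{z\}$. Finally, the member of $M$ with $\alpha_c=t+n-1$ has $\gamma_c\ge t+n-1$. As $\lambda<1$, it is alone in the tier directly below $Z$. Continuing downward gives $\gamma=\alpha$.
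\end{proof}

For the upper bound, give each non-stationary candidate $c$ the interval with ends $\alpha_c$ and $\beta_c$. Call $(\alpha,\beta)$ {\em nested} if, whenever the intervals of a rising and a falling candidate share more than one point, one lies in the interior of the other. If $(\alpha,\beta)$ is not nested, then \eqref{E:swap1} or \eqref{E:swap2} applies to the offending candidates. So every forced pair is nested or differs by a swap. We count nested pairs by sweeping through the scores, as in the standard encodings of permutations by Motzkin paths; \citet{GP} use such an encoding for the footrule.

\begin{lemma}\label{L:nested}
There are at most $m!\,(144K)^m/K!$ nested pairs $(\alpha,\beta)$ in which the largest tier of either ballot has size $K$.
\end{lemma}

\begin{proof}
The ties in the two ballots can be broken in at least $K!$ ways, so it suffices to bound the number of nested pairs with tie-breakings by $m!\,(144K)^m$. Such an object is determined by the two sequences of tier sizes (at most $4^m$ choices), the complete ranking refining $\alpha$ ($m!$ choices), and the matching that joins each candidate's position in the first ranking to its position in the second. The tier sizes determine the score of every position. Mark each of the $2m$ positions as rising, falling, or stationary (at most $9^m$ choices). We claim that at most $(4K)^m$ matchings remain.

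Number the positions $0,\dots,m-1$ from the bottom. The score of position $i$ is within $K$ of $i$, so
$$\Delta(x)=\#\{c:\alpha_c\le x\}-\#\{c:\beta_c\le x\}$$
satisfies $|\Delta(x)|\le2K$ for all real $x$. Say that a candidate with interval $[y,y']$ {\em covers} $x$ if $y\le x<y'$. Then $\Delta(x)$ is the number of rising candidates covering $x$ minus the number of falling candidates covering $x$.

A stationary position has at most $K$ possible partners. Every other candidate has a lower and an upper position, and the marks tell us which positions are which. We choose partners for the upper positions in increasing order of score. Consider an upper position of score $s$, and by symmetry assume that it is marked rising. Take $x<s$ larger than every score below $s$ in either ballot. The earlier choices determine the lower positions of the candidates covering $x$: they are the lower positions of score less than $s$ that were not matched to an upper position of score less than $s$. The partner we seek is one of the rising ones. If no falling candidate covers $x$, there are $\Delta(x)\le2K$ options.

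Otherwise, let $a$ be a falling candidate covering $x$ whose lower end $y$ is as large as possible. The earlier choices determine $y$. The upper end of $a$ is at least $s$, so by nesting, the partner must have score greater than $y$. It remains to bound the number $L$ of rising candidates that cover $x$ and have lower end greater than $y$. Every falling candidate covering $x$ also covers $y$. Every rising candidate covering $y$ has an interval containing that of $a$, by nesting, and so also covers $x$. Therefore $\Delta(x)\ge\Delta(y)+L$, which gives $L\le4K$ and proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:dense}]
For the lower bound, take
$$r=\lfloor m/\log m\rfloor,\qquad t=\lfloor\max(\lambda,1-\lambda)r\rfloor+1,\qquad g=\left\lceil \frac r{\lambda(1-\lambda)}\right\rceil,$$
and $n=m-t-r-g-1$. For large $m$, condition \eqref{E:params} holds, and both $h=r-t$ and $m-n$ have order $m/\log m$. There are $m!/(t!\,r!\,g!)$ ways to choose $T,D,E,z$ and $M_\alpha$. If the $i$th lowest member of $M_\alpha$ is the $\pi(i)$th lowest in $M_\beta$, then Lemma~\ref{L:lock} applies as long as $\pi(i)\ge i-h$ for all $i$. Choosing $\pi(n),\pi(n-1),\dots$ in turn, we have $h+1$ options for each $i>h$, and no constraint afterward. Different choices give different unordered pairs, since $\alpha$ is the ballot with the smaller bottom tier. Hence
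$$F_m\ge\frac{m!\,h^{n-h}}{t!\,r!\,g!}\ge m!\,h^m\,m^{-O(m/\log m)}=m!\,h^m e^{-O(m)}.$$

For the upper bound, we check that $K^m/K!\le(m/\log m)^m$ for all $K\ge1$ once $m$ is large. Write $K=\theta m/\log m$. The claim is clear if $\theta\le1$. Otherwise $K/e\ge\sqrt m$, so $K!\ge m^{K/2}=e^{\theta m/2}\ge\theta^m$. Summing Lemma~\ref{L:nested} over $K\le m$ and adding the pairs that differ by a swap gives
$$F_m\le m\cdot m!\left(\frac{144\,m}{\log m}\right)^m+\binom m2 2^m m!.$$
The statement in terms of $N$ follows from \eqref{E:size} and $m!=m^me^{O(m)}$.
\end{proof}

\subsection{Lowering the degree on partial ballots}

We return to $\Omega_m$, where the only drawback of an intermediate convention is the large degree of short ballots. This disappears if we allow a small error, because a short ballot can hand its edges over to its many nearby extensions.

\begin{theorem}[Approximate realization]\label{T:approx}
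For every $\eps>0$ there is a constant $C_\eps$ such that, for all $m$ and all $\lambda\in[0,1]$, some graph on $\Omega_m$ has maximum degree at most $\binom m2+2m+C_\eps$ and path metric between $d_\lambda$ and $(1+\eps)d_\lambda$.
\end{theorem}

\begin{proof}
Put $\delta=\min(\eps,1)/32$ and $\eta=\delta^3$. Choose $u_0$ so that every $u\ge u_0$ satisfies $\delta u\ge2$ and $\lfloor\eta u\rfloor!\ge u(1+1/\eta)^u$. Keep all swaps of $\HH_m$, all one-step truncations, and all truncations whose shorter ballot has fewer than $u_0$ unlisted candidates.

Now let $\sigma$ have $u\ge u_0$ unlisted candidates. Put two extensions of $\sigma$ in the same class if they have the same length and each candidate's two scores round down to the same multiple of $\eta u$. There are at most $u(1+1/\eta)^u$ classes, each of diameter at most $\eta u^2/2$. At least $\lfloor\eta u\rfloor!$ ballots extend $\sigma$ by exactly $\lfloor\eta u\rfloor$ candidates, so we can assign a different one to each class as its {\em port}. Choose a representative of each class and, unless it equals the port, join it to the port by an edge. Do this for every such $\sigma$, and give all edges their $d_\lambda$-lengths.

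A ballot serves at most once as a port and once as a representative for each of its proper prefixes. Together with the count in Corollary~\ref{C:degree}, this gives the degree bound. No path is shorter than the $d_\lambda$-distance between its ends. By Theorem~\ref{T:partial}, it suffices to replace each omitted truncation by a path at most $1+\eps$ times as long. So let $\tau$ extend $\sigma$ by $j$ candidates, where $\sigma$ has $u\ge u_0$ unlisted candidates, and put $v=u-j$.

Suppose $j\le\delta u$. The $j$ newly listed candidates score at least $v$ in $\tau$, and the $v$ others lose $\lambda j$ each. Thus
$$2d_\lambda(\sigma,\tau)\ge j\bigl(v-\lambda(u-1)\bigr)+v\lambda j=j\bigl(v-\lambda(j-1)\bigr)\ge(1-2\delta)ju.$$
The path of one-step truncations has length at most $ju/2$, which is short enough.

Suppose $j>\delta u$. The newly listed candidates have a common score in $\sigma$ and consecutive integer scores in $\tau$, so $d_\lambda(\sigma,\tau)\ge\frac12\lfloor j^2/4\rfloor\ge\delta^2u^2/16$. Travel from $\sigma$ to the port of the class of $\tau$ by one-step extensions, cross to the representative, and follow a geodesic of swaps to $\tau$. The first and last stages each have length at most $\eta u^2/2$. By the triangle inequality, the total is at most $d_\lambda(\sigma,\tau)+2\eta u^2\le(1+32\delta)\,d_\lambda(\sigma,\tau)$.
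\end{proof}

\section{Conclusion}

How much the scoring convention matters depends on where voters may place their ties. If ties occur only at the end of the ballot, then swaps and truncations generate Borda distance under every convention $\lambda$, with asymptotically the same number of edges. If ties may occur anywhere, then polynomial average degree is possible for exactly two values of $\lambda$, the pessimistic and the optimistic. For every other fixed value, an exact realization on the ballots needs a nearly quadratic number of edges.

The forced pairs behind this lower bound rely on exact betweenness. We do not know whether averaged Borda distance on generalized ballots can be approximated within a factor $1+\eps$, for every fixed $\eps>0$, by graphs of polynomial average degree.

\end{document}
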